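# Finite length of bounded diagonal splitting iterations with tame data and monotone penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diagonal iteration $u^k=T_{r_k}u^{k-1}+\zeta^k$, which takes one step of a nonexpansive method $T_r$ on $\mathbb R^n$ for each value of a nonincreasing parameter. The family $T_r$ and the norm are assumed definable in an o-minimal structure. We prove that a length estimate holds uniformly over all such schedules if and only if the orbits with frozen parameter satisfy a uniform no-return inequality. We verify this inequality for compositions of a fixed number of proximal maps, and for uniformly averaged maps in polyhedral norms. In these cases bounded sequences with summable errors have finite length, however fast the parameter decreases. A fixed composition needs no definability: bounded cyclic projections onto arbitrary closed convex sets in $\mathbb R^n$, observed once per sweep, have finite length. We apply the results to a row-action exponential penalty method for linear programs with a nonempty bounded optimal set.

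**Key words.** diagonal iteration – splitting – finite length – exponential penalty – o-minimal structure

## 1. Introduction and main results

Let $A$ be an $m\times n$ matrix with rows $A_i$. Associate with the linear program

$$\min_{x\in\mathbb R^n}\{c^{\mathrm T}x: Ax\le b\}\tag{P}$$

the exponential penalty $f(x,r)=c^{\mathrm T}x+r\sum_i\exp[(A_ix-b_i)/r]$. Alvarez and Cominetti [2] asked whether a method that performs a prescribed number of steps for each value of $r$ can converge without tracking the minimizers of $f(\cdot,r)$. For a nonempty bounded optimal set $S(P)$, they proved that one proximal step suffices, for every $r_k\to0$ and all nonsummable stepsizes.

Such a step is still a nonlinear problem in $n$ variables. It is much cheaper to treat the terms of $f$ one at a time:

$$\begin{aligned}
u^k_0&=u^{k-1}-\lambda_kc,\\
u^k_i&=u^k_{i-1}-\lambda_k\mu^k_iA_i^{\mathrm T},\qquad \mu^k_i=\exp[(A_iu^k_i-b_i)/r_k],\quad i=1,\dots,m,\\
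u^k&=u^k_m.
\end{aligned}\tag{RE}$$

Each row now requires the solution of one scalar equation. However, a sweep need not decrease $f(\cdot,r_k)$, and its fixed points need not be minimizers. For three or more projections, no functional characterizes the limit cycles [4]. What survives the splitting is nonexpansiveness. We therefore pose the question for the general iteration

$$u^k=T_{r_k}u^{k-1}+\zeta^k,\qquad 1\ge r_1\ge r_2\ge\dots>0,\tag{DI}$$

where each $T_r:\mathbb R^n\to\mathbb R^n$ is nonexpansive for a norm $\|\cdot\|$ and $\zeta^k$ is an error.

*Definable* will mean definable in a fixed o-minimal structure on the real field [17]. By [26], one such structure contains all semialgebraic functions together with $\exp$ and $\ln$. Compositions and proximal maps of definable functions are definable. Our main result reduces the diagonal iteration to a property of the methods with frozen parameter.

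**Theorem 1.** *Let the maps $T_r$, $r\in(0,1]$, be nonexpansive, and suppose that the norm and $(r,x)\mapsto T_rx$ are definable. The following are equivalent.*

(a) *There is a constant $K$ such that*

$$\|T_r^jx-x\|\le K\|T_r^Nx-x\|\qquad\text{for all } r,\ x \text{ and } 0\le j\le N.\tag{NR}$$

(b) *There is a constant $C$, and for each ball $B$ a bounded nondecreasing function $\phi$ on $(0,1]$, such that all $u^0,\dots,u^N\in B$ satisfying* (DI) *obey*

$$\sum_{k=1}^N\|u^k-u^{k-1}\|\le C\Big[\operatorname{diam}\{u^0,\dots,u^N\}+\sum_{k=1}^N\|\zeta^k\|+\phi(r_1)-\phi(r_N)\Big].\tag{1}$$

*If $T_r$ does not depend on $r$, no definability is needed, and* (a) *implies* (1) *with $\phi=0$ and with $C$ depending only on $K$ and the norm.*

The no-return inequality (NR) says that an orbit which has left its starting point cannot come back much closer to it. It excludes, for instance, averaged plane rotations through arbitrarily small angles. The constant maps $T_r\equiv z(r)$ satisfy (NR), and they show that (1) can fail without definability or without monotonicity of $r_k$.

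**Theorem 2.** *Inequality* (NR) *holds in the following two cases.*

(i) *The norm is Euclidean and each $T_r$ is a composition of $m$ proximal maps of closed proper convex functions. One can take $K=8m^2+20$.*

(ii) *The norm is polyhedral and $T_r=(1-\alpha)I+\alpha U_r$, with $U_r$ nonexpansive and $\alpha\in(0,1)$ fixed.*

*In either case, if the family is definable, every bounded sequence satisfying* (DI) *with $\sum\|\zeta^k\|<\infty$ has finite length, and hence converges.*

Case (i) covers cyclic proximal methods coupled with any definable convex penalty, barrier or regularization, with stepsizes that are definable functions of $r$. For a constant parameter it applies to arbitrary convex functions. In particular, if $T$ is a composition of $m$ projections onto nonempty closed convex subsets of $\mathbb R^n$ and has a fixed point, then

$$\sum_{k\ge0}\|T^{k+1}x-T^kx\|\le C(n,m)\operatorname{dist}(x,\operatorname{Fix}T).$$

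Case (ii) covers the damped symmetric Sinkhorn iteration on transport potentials with one update per temperature, since soft $c$-transforms are nonexpansive in the sup norm. See [11, 23] for convergence analyses of annealed Sinkhorn schemes.

The primal theorem of [2] has a continuous-time counterpart in [5], and was extended to other penalties and a class of convex programs in [12]. General nonautonomous flows are treated in [3] under conditions of fast or slow decay. These works concern a proximal step for the whole function, or the corresponding flow. For incremental proximal methods, the standard result on convergence of the iterates assumes fixed functions and square-summable stepsizes [8]. Vanishing parameters are delicate for splitting methods: the cycles of under-relaxed projections onto three convex sets may fail to converge [13].

For a fixed convex function, finite length follows from the theory of self-contracted curves [15, 24, 25]. That theory also covers proximal gradient methods and alternating projections onto two sets [9]. For more sets, length bounds are known for subspaces [18] and polyhedral cones [6], where they hold for any order of projections and count every step. We know of no earlier length bound for three or more general convex sets, nor of one for splitting methods that is uniform over monotone schedules.

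We now return to (RE). Let $S(D)$ be the optimal set of the dual problem $\min\{b^{\mathrm T}\mu: c+A^{\mathrm T}\mu=0,\ \mu\ge0\}$. Let $\mu^*$ minimize $\sum_i\mu_i(\ln\mu_i-1)$ on $S(D)$. This is the limit of the multipliers along the penalty path [14].

**Theorem 3.** *Suppose that $S(P)$ is nonempty and bounded. Let $u^k,\mu^k$ satisfy* (RE) *with $r_k\in(0,1]$ nonincreasing and $\lambda_k=r_k^\sigma$, where $\sigma>0$.*

(a) *The sum $\sum\|u^k-u^{k-1}\|$ is bounded by a constant depending only on $A,b,c,\sigma,u^0$.*

(b) *If $r_k\to0$ and $\sum\lambda_k=\infty$, the limit $u^\infty$ belongs to $S(P)$.*

(c) *If in addition $\sigma>1$, then $\sum\{\lambda_k:\|\mu^k-\mu^*\|>\epsilon\}<\infty$ for every $\epsilon>0$.*

Unlike [2], we need monotone parameters and stepsizes tied to them. Part (c) gives dual convergence only outside a set of iterations of finite total stepsize. It does not restrict the decrements of $r_k$, as the dual theorem of [2] does. See [1] for dual convergence in nonlinear programs.

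Several ingredients of the proofs are borrowed. Lemma 1(ii) is a curve selection argument in the manner of [16, 21]. The induction on directions in Sect. 2.2 is related to the rectifiability proofs in [25, 27], although our sequences need not be self-contracted. The passage to the limit in Sect. 2.3 uses Bénilan's integral inequalities [7] and the resolvent method of [10].

## 2. Proof of Theorem 1: the length estimate

We first show that (b) implies (a). Fix $T=T_r$ and put $\delta=\|T^Nx-x\|$ and $D=\max_{j\le N}\|T^jx-x\|$. We have $\|T^{iN+j}x-T^jx\|\le i\delta$. Hence the first $qN$ steps of the orbit stay within $D+q\delta$ of $x$ and have total length at least $q(D-2q\delta)$. By (1),

$$q(D-2q\delta)\le2C(D+q\delta),$$

and any fixed integer $q>2C$ gives (NR). In the rest of this section we assume (a).

### 2.1. Runs and slow points

We use the monotonicity theorem, $C^1$ cell decomposition and definable choice [17].

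**Lemma 1.** (i) *Let $y(r,\pi)$ be a definable vector-valued map, with $\pi$ ranging over a definable set. There is $M$ such that, for every $\pi$ and every finite monotone sequence $r_k$,*

$$\sum_k\|y(r_k,\pi)-y(r_{k-1},\pi)\|\le M\operatorname{diam}\{y(r_k,\pi)\}_k.$$

(ii) *Let $Q$ be a product of two balls. Let $G:(0,1]\times Q\to\mathbb R$ be definable, bounded, and $L$-Lipschitz in its second variable. There is a bounded nondecreasing $\phi$ with $|G(r,\xi)-G(r',\xi)|\le|\phi(r)-\phi(r')|$ for all $r,r',\xi$.*

*Proof.* (i) For each $\pi$, the interval $(0,1]$ splits into points and intervals on which all coordinates of $y(\cdot,\pi)$ are monotone. Their number is bounded independently of $\pi$.

(ii) Take a cell decomposition such that $G$ is $C^1$ on each cell, and let $O$ be the union of the open cells. For $r$ outside a finite set $F$, the fibre $O_r$ is dense in $Q$. With the Lipschitz property, this makes every $G(\cdot,\xi)$ continuous off $F$.

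For $r\notin F$ let $g(r)=\sup_{\xi\in O_r}|\partial_rG(r,\xi)|$. For $t>0$ choose definably $\xi(r,t)\in O_r$ at which $|\partial_rG|\ge\min\{g(r)/2,t\}$. For all but finitely many $r$,

$$\min\{g(r)/2,t\}\le\Big|\frac{d}{dr}G(r,\xi(r,t))\Big|+L\|\partial_r\xi(r,t)\|.$$

By (i), the integral of the right side is bounded independently of $t$. Hence $g$ is integrable.

For a dense set of $\xi$ we have $(r,\xi)\in O$ for all but finitely many $r$. Therefore $|G(r,\xi)-G(r',\xi)|\le\int_r^{r'}g$ whenever $[r,r']$ misses $F$, and by density this holds for all $\xi$. Take $\phi(r)=\int_0^rg$, with an added jump of size $2\sup|G|$ on each side of each point of $F$. □

A *run* is a sequence of points $x_0,\dots,x_N$ with parameters $1\ge r_0\ge\dots\ge r_N>0$. We write $T_k=T_{r_k}$ and $e_k=\|x_k-T_kx_{k-1}\|$. For a subrun $I=[s,t]$, sums over $k\in I$ range over the steps $s<k\le t$, and

$$\ell(I)=\sum_{k\in I}\|x_k-x_{k-1}\|,\qquad e(I)=\sum_{k\in I}e_k,\qquad d(I)=\operatorname{diam}\{x_s,\dots,x_t\}.$$

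In place of function values we compare residuals. With $B(z,h)$ the closed ball, set

$$v_r(y)=\|y-T_ry\|,\qquad \rho_k(z,h)=\min\{v_{r_k}(y):y\in B(z,h)\}.$$

Given weights $w_k\ge e_k$, write $w(I)=\sum_{k\in I}w_k$. We call the weights *admissible* if every subrun $I=[s,t]$ satisfies

$$\rho_k(x_j,h+2w(I))\le\rho_k(x_i,h)\qquad(s\le i\le j\le t,\ \ s\le k\le t,\ \ h>0).\tag{2}$$

Thus later iterates are at least as close to slow points as earlier ones, up to the weights. Admissibility passes to subruns and to larger weights.

**Lemma 2.** *For each ball $B$ there is a bounded nondecreasing $\phi$ such that the weights $w_k=e_k+\phi(r_{k-1})-\phi(r_k)$ are admissible on every run in $B$.*

*Proof.* The closed set $L_r(y)=\{y':v_r(y')\le v_r(y)\}$ is invariant under $T_r$. Define

$$G_r(x,x')=\sup_y\big[\operatorname{dist}(x',L_r(y))-\|x-y\|\big].$$

This function is definable, is 1-Lipschitz in each of $x$ and $x'$, and vanishes for $x=x'$. By invariance, $G_r(x,T_rx')\le G_r(x,x')$. Take $\phi$ from Lemma 1(ii) with $Q=B\times B$. Then

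$$G_{r_j}(x_i,x_j)\le G_{r_j}(x_i,x_{j-1})+e_j\le G_{r_{j-1}}(x_i,x_{j-1})+w_j.$$

For indices as in (2) we obtain $G_{r_j}(x_i,x_j)\le w(I)$, and so $G_{r_k}(x_i,x_j)\le2w(I)$. Taking for $y$ a point that attains $\rho_k(x_i,h)$ gives (2). □

**Lemma 3.** *There is $C_1$ such that the following hold for every run $I=[s,t]$ and every $h>0$.*

(i) *If $d(I)\le h/4$, then $\sum_{k\in I}\rho_k(x_s,h)\le C_1(h+e(I))$.*

(ii) *For every $z$ there are $z_k\in B(z,h)$ such that the distances $\Delta_k=\|x_k-z_k\|$ satisfy*

$$\sum_{k\in I}\big[(\Delta_k-\Delta_{k-1})_++\|z_k-z_{k-1}\|\big]\le C_1(h+e(I))+\sum_{k\in I}\rho_k(z,h).$$

*Proof.* (i) Apply Brouwer's theorem to $T_k$ followed by the radial retraction onto $B(x_s,h)$. We get $y_k\in B(x_s,h)$ and $\theta_k\ge0$ with $T_ky_k-y_k=\theta_k(y_k-x_s)$, where $\theta_k=0$ unless $\|y_k-x_s\|=h$. In particular $\rho_k(x_s,h)\le\theta_kh$. Choose $y_k$ as a definable function of $(r_k,x_s,h)$, so that $\sum\|y_k-y_{k-1}\|\le2Mh$ by Lemma 1(i). Since

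$$x_k-T_ky_k=(1+\theta_k)(x_k-y_k)-\theta_k(x_k-x_s)$$

and $\|x_k-x_s\|\le h/4$, we have

$$\|x_k-y_k\|+\theta_kh/2\le\|x_k-T_ky_k\|\le\|x_{k-1}-y_{k-1}\|+\|y_k-y_{k-1}\|+e_k.$$

Now sum over $k$.

(ii) Choose $z_k$ attaining $\rho_k(z,h)$, definably in $(r_k,z,h)$. Then

$$\Delta_k\le\Delta_{k-1}+\|z_k-z_{k-1}\|+\rho_k(z,h)+e_k,$$

and Lemma 1(i) applies again. □

### 2.2. Proof of Theorem 1

The next lemma, proved in Sect. 2.3, is the only place where (NR) enters. It says that a length bound on small pieces rules out long runs in a bounded region.

**Lemma 4.** *Let $J_\nu$ be runs with admissible weights, and let $D_\nu>0$ satisfy $d(J_\nu)\le D_\nu$ and $w(J_\nu)\le2D_\nu/\nu$. Suppose there are $C',\eta>0$ such that, for large $\nu$,*

$$\ell(I)\le C'(d(I)+2D_\nu/\nu)\quad\text{for all subruns }I\subset J_\nu\text{ with }d(I)\le\eta D_\nu.\tag{3}$$

*Then $\ell(J_\nu)/D_\nu$ does not tend to infinity.*

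Fix a finite $1/8$-net $\mathcal N$ of the unit sphere. The *direction* of a vector $p\ne0$ is $p/\|p\|$. We say that the weights *control* $\omega\in\mathcal N$ if $\|x_k-x_j\|\le w(I)$ whenever $j,k$ are the endpoints, in either order, of a subrun $I$ and the direction of $x_k-x_j$ is within $1/8$ of $\omega$.

We prove the following statement by downward induction on $\Omega\subset\mathcal N$:

$(H_\Omega)$ *There is $C_\Omega$ such that $\ell\le C_\Omega(d+w)$ for every run with admissible weights that control all elements of $\Omega$.*

By Lemma 2, with $r_0=r_1$, statement $(H_\emptyset)$ gives (1). For $\Omega=\mathcal N$ every step is controlled, so $\ell\le w$.

Suppose that the statement holds for all sets strictly containing $\Omega$ but fails for $\Omega$. For each integer $\nu\ge1$ take a run with $\ell>\nu^2(d+w)$ whose admissible weights control $\Omega$.

We first select a subrun. Let $q$ maximize $\ell[0,q]-\nu^2w[0,q]$. Then $\ell[0,q]>\nu^2d[0,q]$, and $\ell[s,q]\ge\nu^2w[s,q]$ for all $s\le q$. Let $s\le q$ be the largest index with $\ell[s,q]>\nu\,d[s,q]$, and put $D=d[s,q]>0$. Maximality gives $\ell[s,q]\le(\nu+1)D$, so

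$$w[s,q]\le2D/\nu.\tag{4}$$

Let $t$ be the largest index with $d[t,q]\ge D/2$. Then $s\le t<q$ and $\ell[t+1,q]\le\nu D/2$, so

$$\ell[s,t]\ge(\nu/2-1)D.$$

It suffices to verify (3) for $J_\nu=[s,t]$, $D_\nu=D$ and $\eta=1/300$, since this contradicts Lemma 4.

Let $I\subset[s,t]$ have first point $x_i$ and diameter at most $D/300$. Put $h=d(I)+2D/\nu$. Since $d[t,q]\ge D/2$, for large $\nu$ some index $a\in[t,q]$ satisfies

$$\|x_a-x_i\|\ge D/4\ge56h.$$

Choose $\omega\in\mathcal N$ within $1/8$ of the direction of $x_a-x_i$. By (4), $\omega\notin\Omega$. By (2) on $[s,q]$ and Lemma 3(i),

$$\sum_{k\in I}\rho_k(x_a,6h)\le\sum_{k\in I}\rho_k(x_i,4h)\le5C_1h.$$

Take $z_k\in B(x_a,6h)$ from Lemma 3(ii), and define new weights on $I$ by

$$w'_k=w_k+2|\Delta_k-\Delta_{k-1}|+2\|z_k-z_{k-1}\|.$$

The first and last values of $\Delta_k$ differ by at most $13h$. Lemma 3(ii) therefore gives $w'(I)\le C''h$, with $C''$ depending only on $C_1$.

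These weights control $\omega$ on $I$. Indeed, let $j,k$ be indices of $I$ with $x_k-x_j=\tau p$, where $\tau>0$, $\|p\|=1$ and $\|p-\omega\|\le1/8$. The vector $z_j-x_j$ is within $7h$ of $x_a-x_i$. Its direction $p'$ is thus within $2\cdot7h/56h=1/4$ of the direction of $x_a-x_i$, and so $\|p'-p\|\le1/2$. Since $\tau\le h\le\Delta_j$,

$$\|z_j-x_k\|=\|(\Delta_j-\tau)p'+\tau(p'-p)\|\le\Delta_j-\tau/2.$$

Hence $\tau\le2(\Delta_j-\Delta_k)+2\|z_k-z_j\|$, which is at most the total weight $w'$ between $j$ and $k$.

Now $(H_{\Omega\cup\{\omega\}})$ gives $\ell(I)\le C'h$, with $C'$ independent of $I$ and $\nu$. This is (3), and the induction is complete.

For the last assertion of Theorem 1, note that definability is used only through Lemma 1, to bound the variation in $r$ of auxiliary objects. If the map does not depend on $r$, these objects can be taken constant. Lemmas 2 and 3 then hold with $\phi=0$ and an absolute constant $C_1$. The argument above and the proof of Lemma 4 allow the map to depend on $\nu$, provided $K$ is fixed. Thus $C$ depends only on $K$ and the norm. □

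### 2.3. Proof of Lemma 4

Suppose that $\ell(J_\nu)/D_\nu\to\infty$. We drop the index $\nu$ and pass to subsequences freely.

The rescaled maps $x\mapsto[T_r(x_*+Dx)-x_*]/D$ are definable in $(r,x_*,D,x)$, and they satisfy (NR) and Lemma 3 with unchanged constants. We may therefore assume that $D=1$, so that $d(J)\le1$, $w(J)\to0$ and $\ell(J)\to\infty$.

Each step has norm at most 1. So we can cut $J$ into consecutive subruns whose number and least length both tend to infinity. Two of the cut points are at distance $o(1)$. Replace $J$ by the part between them, and move its first point to the origin. Its last point then tends to $0$. For fixed $\epsilon>0$ and large $\nu$, (2) gives

$$\rho_k(x_j,2\epsilon)\le\rho_k(0,\epsilon)\le\rho_k(x_j,\epsilon/2)\quad\text{for all indices }j,k\text{ of }J.\tag{5}$$

We measure time on a subrun by $t_\epsilon(I)=\sum_{k\in I}\rho_k(0,\epsilon)$.

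**Claim 1.** *There are $C_2$ and $\epsilon_0\in(0,1]$ such that, for fixed $\epsilon\le\epsilon_0$, large $\nu$ and all $I\subset J$,*

$$d(I)\le\epsilon/8\ \Longrightarrow\ t_\epsilon(I)\le C_1\epsilon,\tag{6}$$

$$t_\epsilon(I)\le C_2(\ell(I)+\epsilon),\qquad \ell(I)\le C_2(t_\epsilon(I)+\epsilon).\tag{7}$$

Implication (6) follows from (5) and Lemma 3(i).

For the first inequality in (7), cut $I$ from the left into maximal pieces of length at most $\epsilon/8$, separated by single steps. There are at most $1+8\ell(I)/\epsilon$ pieces, and (6) applies to each. By (5), a separating step contributes at most $v_{r_k}(x_{k-1})\le\|x_k-x_{k-1}\|+e_k$.

For the second, cut $I$ in the same way into at most $1+t_\epsilon(I)/\epsilon$ maximal pieces with $t_\epsilon\le\epsilon$. Apply Lemma 3(ii) to a piece, with $z$ its first point and $h=2\epsilon$. With (5), this bounds its diameter by $(6C_1+10)\epsilon$. For $\epsilon_0$ small this is at most $\eta$, and (3) bounds the length of the piece by a constant times $\epsilon$. Since $v_r$ is 2-Lipschitz, (5) also bounds each separating step by $\rho_k(0,\epsilon)+5\epsilon$. This proves Claim 1.

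Put $h_k=\rho_k(0,\epsilon_0)$. If $h_k>0$, let $R_k\xi$ be the solution $y$ of

$$y-T_ky=h_k(\xi-y),$$

which exists and is unique by the contraction principle. If $h_k=0$, put $R_k\xi=\xi$. For $y=R_k\xi$, $y'=R_k\xi'$ and $\theta>0$, nonexpansiveness of $T_k$ gives

$$\|y-y'\|\le\|y-y'+\theta[(\xi-y)-(\xi'-y')]\|.\tag{8}$$

The case $\theta=1$ shows that $R_k$ is nonexpansive.

**Claim 2.** *After replacing $J$ by a subrun whose length still tends to infinity, we have $h_k\to\bar h$, $T_k\to\bar T$ and $R_k\to R$ as $\nu\to\infty$. The convergence is uniform over the steps $k$ of $J$ and on bounded sets. Moreover $h_k>0$ for large $\nu$, and*

$$\ell(I)\le2C_2^3\,t_{\epsilon_0}(I)+o(1)\quad\text{uniformly for }I\subset J.\tag{9}$$

Consider the countably many sequences, indexed by the steps of $J$,

$$h_k,\qquad h_k/\rho_k(0,\epsilon_0/i)\ \ (i\ge1),\qquad T_k\xi,\qquad R_k\xi\ \ (\xi\in\mathbb Q^n),$$

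with the convention $0/0=0$. Each is bounded independently of $\nu$. Indeed, $h_k\le2$ by (5), the ratios lie in $[0,1]$, and $\|T_k\xi\|\le\|\xi\|+3$. If $h_k>0$, a point attaining $\rho_k(0,\epsilon_0)$ equals $R_k\xi_0$ for some $\|\xi_0\|\le2$, so also $\|R_k\xi\|\le\|\xi\|+3$.

By Lemma 1(i), the $j$th sequence in this list has variation at most a constant $M_j>0$ independent of $\nu$. Cut $J$ again into subruns whose number and least length tend to infinity. Keep one on which $\sum_j2^{-j}M_j^{-1}\operatorname{Var}_j$ is smallest. On it every variation tends to zero. A diagonal extraction and nonexpansiveness give the asserted limits.

Let $\epsilon=\epsilon_0/i$. Applying (7) to all of $J$ shows that the limit of $h_k/\rho_k(0,\epsilon)$ is at least $C_2^{-2}$. For large $\nu$ we therefore have $h_k>0$ and $t_\epsilon\le2C_2^2t_{\epsilon_0}$ on all subruns. Since $i$ is arbitrary, (7) gives (9). This proves Claim 2.

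From now on we index $J$ from $0$. It lies in the unit ball.

**Claim 3.** $\bar h=0$.

We may assume that $x_0\to\bar x$. Then $x_k\to\bar T^k\bar x$ for each fixed $k$. By (5), every step of this bounded orbit has norm at least $\bar h$. The map $\bar T$ inherits (NR), and the orbit contains terms with distinct indices that are arbitrarily close. Hence it has arbitrarily small steps, which proves Claim 3.

Now place $x_k$ at time $h_1+\dots+h_k$. By (9), the total time tends to infinity, and the piecewise constant interpolants converge along a subsequence, locally uniformly, to a bounded Lipschitz curve $\gamma$ on $[0,\infty)$. By (6),

$$\operatorname{diam}\gamma([t,t+2C_1\epsilon_0])\ge\epsilon_0/8\quad\text{for all }t\ge0.\tag{10}$$

**Claim 4.** $\gamma=R(\gamma-\dot\gamma)$ *almost everywhere.*

Fix $\xi$ and $\theta>0$, and put $y_k=R_k\xi$ and $a_k=\xi-y_k$. Since $T_ky_k=y_k-h_ka_k$,

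$$\|x_k-y_k+h_ka_k\|\le\|x_{k-1}-y_k\|+e_k.$$

Convexity of $\tau\mapsto\|x_k-y_k+\tau a_k\|$, used at $-\theta$, $0$ and $h_k$, yields

$$\|x_k-y_k\|\le\|x_{k-1}-y_k\|+e_k+\frac{h_k}{\theta}\big(\|x_k-y_k-\theta a_k\|-\|x_k-y_k\|\big).$$

For $\xi\in\mathbb Q^n$ the variation of $y_k$ tends to zero. Summing and passing to the limit gives, with $y=R\xi$ and $t\le t'$,

$$\|\gamma(t')-y\|-\|\gamma(t)-y\|\le\frac1\theta\int_t^{t'}\big(\|\gamma-y-\theta(\xi-y)\|-\|\gamma-y\|\big).$$

By continuity this holds for all $\xi$.

At a point $t$ of differentiability put $g=\dot\gamma(t)$, $\xi=\gamma(t)-g$ and $p=\gamma(t)-R\xi$. Write $[p,g]$ for the one-sided derivative of the norm at $p$ in the direction $g$. Dividing by $t'-t$, and letting $t'\downarrow t$ and then $\theta\downarrow0$, we obtain

$$[p,g]\le[p,g-p]=[p,g]-\|p\|.$$

Hence $p=0$, which proves Claim 4.

To finish, we show that $\gamma$ is also a limit of orbits with frozen parameter. Choose $t_0$ at which Claim 4 holds, and put $\xi=\gamma(t_0)-\dot\gamma(t_0)$. Using the data of the first step of $J$, place $T_1^j(R_1\xi)$ at time $jh_1$. The steps of this orbit have norm at most $h_1\|\xi-R_1\xi\|$. Along a subsequence it therefore converges to a Lipschitz curve $\tilde\gamma$ with $\tilde\gamma(0)=\gamma(t_0)$, and the proof of Claim 4 applies to $\tilde\gamma$.

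Inequality (8) passes to $R$. Thus $z(t)=\tilde\gamma(t)-\gamma(t_0+t)$ satisfies $\|z\|\le\|z-\theta\dot z\|$ almost everywhere, for all $\theta>0$. It follows that $\|z\|$ is nonincreasing, so $z=0$. Passing to the limit in (NR) gives

$$\|\gamma(t')-\gamma(t)\|\le K\|\gamma(t'')-\gamma(t)\|\qquad(t_0\le t\le t'\le t'').$$

Since $\gamma$ is bounded, the right side can be made arbitrarily small with $t''\ge t+2C_1\epsilon_0$. This contradicts (10). □

## 3. Proof of Theorem 2: the no-return inequality

The final assertion follows from Theorem 1, so we only need to prove (NR).

### 3.1. Compositions of proximal maps

Let $T=P_m\circ\dots\circ P_1$, where $P_i$ is the proximal map of $f_i$. Fix $N\ge1$ and put

$$x^k=T^kx,\qquad\delta=\|x^N-x^0\|,\qquad D=\operatorname{diam}\{x^0,\dots,x^N\}.$$

We shall find an iterate from which the orbit can move away only slowly.

For $1\le k\le N$ let $x^k_0=x^{k-1}$, $x^k_i=P_ix^k_{i-1}$ and $g^k_i=x^k_{i-1}-x^k_i\in\partial f_i(x^k_i)$. Denote averages over $k$ by bars, and set

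$$y^k_i=x^k_i-\bar x_i,\qquad p^k_i=g^k_i-\bar g_i=y^k_{i-1}-y^k_i.$$

Introduce the averaged linearization errors

$$\beta^l_i=\frac1N\sum_k\big[f_i(x^l_i)-f_i(x^k_i)-\langle g^k_i,x^l_i-x^k_i\rangle\big]\ge0.$$

Then $\sum_l\beta^l_i=\sum_k\langle p^k_i,y^k_i\rangle$. Also, $\beta^l_i$ differs from $f_i(x^l_i)-\langle\bar g_i,x^l_i\rangle$ by a term independent of $l$. The subgradient inequality therefore gives

$$\langle p^k_i,y^l_i-y^k_i\rangle\le\beta^l_i-\beta^k_i\le\beta^l_i.\tag{11}$$

Sum the identities $\|y^k_{i-1}\|^2-\|y^k_i\|^2=2\langle p^k_i,y^k_i\rangle+\|p^k_i\|^2$. Since the mean $\bar x_0$ minimizes the sum of squared distances to $x^0,\dots,x^{N-1}$, we get

$$\sum_{k,i}\big(2\beta^k_i+\|p^k_i\|^2\big)\le\|x^0-\bar x_m\|^2-\|x^N-\bar x_m\|^2\le2D\delta.$$

Choose $l$ with $\sum_i(2\beta^l_i+\|p^l_i\|^2)\le2D\delta/N$, and put $z=y^l_m$. By (11),

$$\begin{aligned}
\|y^k_i-z\|^2-\|y^k_{i-1}-z\|^2&=2\langle p^k_i,z-y^k_i\rangle-\|p^k_i\|^2\\
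&\le2\beta^l_i+\|z-y^l_i\|^2\le2\beta^l_i+m\sum_j\|p^l_j\|^2.
\end{aligned}$$

Now $y^k_m-z=x^k-x^l$ and $y^k_0-z=x^{k-1}-x^l+(x^N-x^0)/N$. Summing over $i$ and using $\delta\le D$, we find that $a_k=\|x^k-x^l\|^2$ satisfies

$$a_k-a_{k-1}\le(2m^2+3)D\delta/N.$$

Since $a_l=0$ and $a_0\le a_N+2D\delta$, every $a_k$ is at most $(2m^2+5)D\delta$. Hence $D^2\le4(2m^2+5)D\delta$, which gives (NR) with $K=8m^2+20$. □

### 3.2. Averaged maps in polyhedral norms

We use two known facts about a nonexpansive map $V$ of $\mathbb R^n$ with a bounded orbit $V^kx$. If $V$ is averaged, then $V^{k+1}x-V^kx\to0$ [20]. If the norm is polyhedral, then $V^{pk}x$ converges for an integer $p\ge1$ depending only on the norm [22, Chap. 4].

Suppose that no constant $K$ works. After translating and scaling, there are $\alpha$-averaged maps $T_\nu$ and integers $j_\nu\le N_\nu$ with

$$\max_{j\le N_\nu}\|T_\nu^j0\|=\|T_\nu^{j_\nu}0\|=1,\qquad T_\nu^{N_\nu}0\to0.$$

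Let $0\le i_\nu\le N_\nu$. Along a subsequence, $T_\nu^{i_\nu}\to V$ and $T_\nu^{N_\nu-i_\nu}\to W$ locally uniformly. The maps $V$ and $W$ are nonexpansive and commute, $WV0=0$, and the orbit $V^k0$ lies in the unit ball. Consequently, for all $q$ and $k$,

$$\|V^q0\|=\|W^kV^{k+q}0-W^kV^k0\|\le\|V^{k+q}0-V^k0\|.$$

Taking $i_\nu=1$ and $q=1$, the first fact gives $T_\nu0\to0$. Taking $i_\nu=\lfloor j_\nu/p\rfloor$ and $q=p$, the second gives $T_\nu^{pi_\nu}0\to0$ along a further subsequence. This contradicts $1\le\|T_\nu^{pi_\nu}0\|+p\|T_\nu0\|$. □

## 4. Proof of Theorem 3: primal and dual convergence

### 4.1. Primal convergence

The norm is now Euclidean. Fix $\bar x\in S(P)$ and $M>\max_i\mu^*_i$, and let

$$\Psi(x)=c^{\mathrm T}(x-\bar x)+M\sum_i(A_ix-b_i)_+.$$

Since $c^{\mathrm T}(x-\bar x)=-\langle\mu^*,Ax-b\rangle$, this convex function is nonnegative and vanishes exactly on $S(P)$. It is therefore coercive.

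With $s_i=A_iu^k_i-b_i$, the equations (RE) give

$$\begin{aligned}
\|u^k_0-\bar x\|^2&\le\|u^{k-1}-\bar x\|^2-2\lambda_kc^{\mathrm T}(u^k_0-\bar x),\\
\|u^k_i-\bar x\|^2&\le\|u^k_{i-1}-\bar x\|^2-2\lambda_ks_ie^{s_i/r_k}-\|u^k_i-u^k_{i-1}\|^2.
\end{aligned}$$

The function $te^t-Mt_+$ is bounded below, so $s_ie^{s_i/r_k}\ge M(s_i)_+-O(r_k)$. Add the inequalities, and replace each $u^k_i$ by $u^k$ in the terms that make up $\Psi$. The replacement costs $O(\lambda_k\sum_i\|u^k_i-u^k_{i-1}\|)$. By Young's inequality,

$$\|u^k-\bar x\|^2+\tfrac12\sum_i\|u^k_i-u^k_{i-1}\|^2\le\|u^{k-1}-\bar x\|^2-2\lambda_k\big[\Psi(u^k)-L(r_k+\lambda_k)\big],\tag{12}$$

where $L$ depends only on $A,b,c$.

Thus $\|u^k-\bar x\|$ can exceed $\|u^{k-1}-\bar x\|$ only if $\Psi(u^k)\le2L$. The sequence stays in a ball that does not depend on the schedule. A sweep is the composition of the proximal maps of $r^\sigma c^{\mathrm T}x$ and of the functions $r^{\sigma+1}\exp[(A_ix-b_i)/r]$. This family is definable in the real exponential field, so Theorems 1 and 2 give (a).

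Under the assumptions of (b), summing (12) rules out $\Psi(u^\infty)>0$. Hence $u^\infty\in S(P)$. □

### 4.2. Dual convergence

Put $g^k=c+A^{\mathrm T}\mu^k=(u^{k-1}-u^k)/\lambda_k$. By (a), $\sum\lambda_k\|g^k\|<\infty$. It is therefore enough to prove that $\mu^k\to\mu^*$ along every subsequence on which $g^k\to0$. We work along such a subsequence.

By (12), $u^k_i\to u^\infty$ for all $i$. Hence $\mu^k_i\to0$ whenever $A_iu^\infty<b_i$. The set $S(D)$ consists of the dual feasible vectors that vanish at these indices. Hoffman's error bound [19] then provides $\hat\mu^k\in S(D)$ with $\mu^k-\hat\mu^k\to0$.

By (RE),

$$\ln\mu^k_i=\frac{A_iu^k-b_i}{r_k}+\delta^k_i,\qquad\delta^k_i=\frac{\lambda_k}{r_k}\sum_{j>i}\mu^k_jA_iA_j^{\mathrm T}.$$

Since $\lambda_k/r_k\to0$, we have $\|\delta^k\|=o(\|\mu^k\|)$ and

$$\langle\mu^k,\delta^k\rangle\le\frac{\lambda_k}{2r_k}\|A^{\mathrm T}\mu^k\|^2\to0.$$

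The vector $\hat\mu^k-\mu^*$ is orthogonal to $b$ and to the range of $A$. By the minimality of $\mu^*$, its support $I_0$ contains the support of every element of $S(D)$, and $\sum_{i\in I_0}(\hat\mu^k_i-\mu^*_i)\ln\mu^*_i\ge0$. Combining these facts,

$$\sum_{i\in I_0}(\hat\mu^k_i-\mu^*_i)\ln\frac{\mu^k_i}{\mu^*_i}\le\langle\hat\mu^k-\mu^*,\delta^k\rangle\le o(1+\|\mu^k\|).\tag{13}$$

Take any further subsequence on which each $\mu^k_i$ converges in $[0,\infty]$. The limit is $0$ for $i\notin I_0$, and each term on the left of (13) has a limit in $[0,\infty]$. If $\|\mu^k\|\to\infty$, the term with the largest coordinate grows like $\|\mu^k\|\ln\|\mu^k\|$, which contradicts (13). So $\mu^k$ is bounded and every term tends to zero. This forces $\mu^k\to\mu^*$. □
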